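# Holonomy of Pre-Shape Spaces and the Necessity of Remeshing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mesh that follows a closed path of shapes need not return to its initial state. We determine how large this defect is, and for which shapes it can be kept bounded.

First, let the mesh of a smooth closed connected hypersurface move with the velocity of least Sobolev energy of an integer order $s\ge0$. This includes motion in normal direction. We prove that every diffeomorphism isotopic to the identity is produced exactly by a loop of shapes of arbitrarily small amplitude. If cell volumes are tracked exactly, the same holds for the identity component of the volume-preserving group.

Second, we consider a closed connected surface in a three-dimensional ball with fixed boundary nodes, and admit arbitrary mesh update methods. Distortion can be kept bounded along all paths in compact sets of shapes if and only if the surface is a sphere, or its outer side in $S^3$ is a solid torus around the unknot or a torus knot. A method depending continuously on the path can achieve this only for spheres. For all other surfaces, suitable sequences of $m$ rigid turns force a distortion of order $m$ on such a method, and this order is sharp.

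## 1 Introduction

Many algorithms for shape optimization and moving interfaces keep the connectivity of the mesh and only move its nodes. Once the cells are too distorted, a new mesh has to be generated. It is natural to ask whether a good choice of node velocities can make this step unnecessary.

Luft and Schulz [17, 18] gave this question a geometric form. They regard a mesh as a *pre-shape*, that is, as a point of the principal bundle of embeddings over the space of shapes. They use the freedom in the fibers to minimize a parameterization tracking functional $\mathfrak J^\tau$, with the aim of maintaining surface and volume mesh quality while the shape changes. They show that each fiber contains a zero of $\mathfrak J^\tau$. What happens to a mesh carried through many fibers is a question of holonomy, and we answer it in two settings.

In Section 2 we compute the holonomy of the rules that choose the surface velocity by minimizing a Sobolev energy of integer order. Arbitrarily small loops already generate the whole identity component of the structure group (Theorem 1). In particular, a small periodic motion can degrade a surface mesh exponentially while $\mathfrak J^\tau$ vanishes at all times.

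In Section 3 we admit all methods, including those with smoothing steps or memory, for the mesh of a three-dimensional ball containing the shape. We prove a sharp lower bound for continuous methods (Theorem 2). We then classify the closed connected surfaces for which remeshing can be avoided (Theorem 3). Throughout, the path of shapes is prescribed and need not be the descent path of a particular objective.

**Literature Review.** Volume tracking goes back to Moser [21], Dacorogna and Moser [8], and Liao and Anderson [16]. Tangential velocities for evolving surfaces are designed in [20, 14, 2]. Accumulated distortion under periodic boundary motion is documented numerically in [25]. The curvature of the normal connection appears in the work of Michor and Mumford [19], and horizontal bundles of Sobolev metrics are studied in [3]. We know of no earlier determination of their holonomy groups. The closest exact controllability theorem is that of Agrachev and Caponigro [1]. It allows the given vector fields to be multiplied by arbitrary functions, whereas here the fiber directions are reached only through curvature.

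Our proof of Theorem 1 linearizes around a nonconstant closed path, as in Coron's return method [7], and uses the Nash–Moser theorem [11]. It borrows commutator bounds in the spirit of Beals [4] and, for normal motion, Nash's idea of free maps [22].

Theorem 2 concerns families of Dirac's string problem [23]. Its proof combines the relation between length and loop space homology [10] with the cup product argument used by Smale [26] for algorithms. Theorem 3 relies on the theorems of Cerf [6] and Hatcher [12], on point pushing, and on Gottlieb's observation that traces of cyclic homotopies are central [9]. Torus knots play a similar exceptional role for spaces of knots [13].

## 2 General Theory for Mesh Transport

**Pre-Shapes and Transport Rules.** Let $M$ be a closed connected $n$-manifold, $n\ge1$, and let
$$\pi:\operatorname{Emb}(M,\mathbb R^{n+1})\to B_e$$
be the quotient by $\operatorname{Diff}(M)$. All objects in this section are smooth, and spaces carry the $C^\infty$-topology. An embedding $\varphi$ has an induced metric $g_\varphi$, a Levi-Civita derivative $\nabla$ and an outer unit normal $\nu$.

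Fix a positive probability density $\mu$ on $M$, which describes the nodes, and a function $q>0$ on $\mathbb R^{n+1}$, which describes the target. Put
$$\mu_\varphi=\frac{(q\circ\varphi)\operatorname{vol}_\varphi}{\int_M (q\circ\varphi)\operatorname{vol}_\varphi},\qquad \mathcal E=\{\varphi:\mu_\varphi=\mu\}.$$
For the externally defined targets of [17], $\mathcal E$ is the zero set of $\mathfrak J^\tau$.

**Definition 1 (Transport Rules).** For an integer $s\ge0$ and constants $c_0,\dots,c_{s-1}\ge0$, $c_s=1$, let
$$G_\varphi(v,w)=\sum_{j=0}^s c_j\int_M\langle\nabla^jv,\nabla^jw\rangle\,\mathrm d\mu_\varphi,\qquad v,w\in C^\infty(M,\mathbb R^{n+1}).$$
For the *free rule*, let $\mathcal P=\operatorname{Emb}(M,\mathbb R^{n+1})$ and $\mathcal G=\operatorname{Diff}(M)$. For the *tracking rule*, let $\mathcal P=\mathcal E$ and let $\mathcal G$ be the group of diffeomorphisms preserving $\mu$. Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. A vector $v\in T_\varphi\mathcal P$ is *horizontal* if
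$$G_\varphi(v,\mathrm d\varphi\,Y)=0\quad\text{for all }Y\in\mathfrak g.$$

Thus $v$ has the least energy among all admissible velocities with the same normal component. The free rule with $s=0$ is *normal motion*, whose horizontal bundle is the one used in [17]. The free rule with $s=1$, $c_0=0$ and $q=1$ is the minimal deformation rate velocity of [14]. The tracking rule with $s=0$ corrects volumes by a tangential gradient field, as in the deformation method.

We will see that every path of shapes has a unique horizontal lift from a given $\varphi_0\in\mathcal P$. For a loop, the lift ends at $\varphi_0\circ\rho$ with some $\rho\in\mathcal G$, called the *holonomy* of the loop. The rules are invariant under $\mathcal G$, so the holonomies of the loops in a given neighborhood of $\pi(\varphi_0)$ form a group.

**Tame Families of Operators.** We use the following facts from [11].

* Nonlinear differential operators are smooth tame maps. So are composition with diffeomorphisms and their inversion. Both groups $\mathcal G$ are tame Lie groups (II.2, III.2.5).
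* If a smooth tame family of linear maps has a continuous tame family of inverses, then the latter is smooth tame (II.3.1).
* A smooth tame map between tame spaces is locally surjective if its derivative has a smooth tame family of right inverses (III.1.1).

The flow of a time-dependent vector field, possibly with a parameter, is also a smooth tame function of the field. This is the standard consequence of Gronwall's inequality, interpolation and Duhamel's formula.

Let $Z$ range over a fixed finite set of vector fields spanning all tangent spaces, acting by Lie derivatives. Consider linear operators $A(p)$ depending on a smooth section $p$ near $p_0$. We say that this family has *order $m$* if, for each integer $\sigma$, there are $r$ and a $C^r$-neighborhood of $p_0$ on which
$$\begin{gathered}p\mapsto A(p)\in\mathcal L(H^{\sigma+m},H^\sigma)\ \text{ is }C^r\text{-continuous},\\ \big\|[Z_1,[\dots,[Z_j,A(p)]]]\big\|_{H^{\sigma+m}\to H^\sigma}\le C_j(1+\|p\|_{C^{r+j}})\quad(j\ge0).\end{gathered}\tag{1}$$
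Fixed pseudodifferential operators of order $m$ have this property. So do differential operators of order $m$ whose coefficients are smooth tame functions of $p$.

**Proposition 1 (Calculus Rules).**

(i) Orders add under composition.

(ii) Suppose that (1) holds for one $\sigma$ and that $A(p_0):H^{\sigma+m}\to H^\sigma$ is invertible. Then $A(p)^{-1}:H^\sigma\to H^{\sigma+m}$ exists near $p_0$, preserves smoothness and satisfies the corresponding conditions (1).

(iii) If (1) holds for one $\sigma$, then $(p,f)\mapsto A(p)f$ is continuous and tame.

*Proof.* On $C^r$-bounded sets, interpolation gives
$$(1+\|p\|_{C^{r+i}})(1+\|p\|_{C^{r+j}})\le C(1+\|p\|_{C^{r+i+j}}).$$
Together with the Leibniz rule this proves (i).

In (ii), the inverse exists by a Neumann series. All iterated commutators of $A$ are bounded, so conjugation by the flows of the fields $Z$ gives smooth families of bounded operators. The same then holds for $A^{-1}$, with $[Z,A^{-1}]=-A^{-1}[Z,A]A^{-1}$. Iteration and interpolation give the bounds, and these imply that smoothness is preserved.

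For (iii), commute $k$ fields through $A$ and interpolate to get
$$\|A(p)f\|_{H^{\sigma+k}}\le C_k\big(\|f\|_{H^{\sigma+m+k}}+\|p\|_{C^{r+k}}\|f\|_{H^{\sigma+m}}\big).$$
Continuity in every norm follows by interpolating these bounds with the continuity in (1). ∎

If the coefficients and $f$ also depend on $t\in[0,1]$, the same proof applies with $\partial_t$ counted among the fields $Z$. It then gives tame estimates on $M\times[0,1]$.

**Horizontal Lifts and Curvature.** We use the $L^2$-product $(\cdot,\cdot)$ defined by $g_{\varphi_0}$ and $\mu$. For a free rule put $B=0$. For a tracking rule let $Bf$ be the $g_{\varphi_0}$-gradient field with
$$\operatorname{div}_\mu Bf=f-\int_M f\,\mathrm d\mu.$$
In both cases $\Pi=1-B\operatorname{div}_\mu$ is the orthogonal projection onto $\mathfrak g$. Define
$$(P_\varphi v,Y)=G_\varphi(v,\mathrm d\varphi\,Y),\qquad I_\varphi X=P_\varphi(\mathrm d\varphi\,X).$$

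The operator $I_\varphi$ is elliptic of order $2s$. It is also positive. Indeed, for $s\ge1$ a field of zero energy is a constant vector, and no nonzero constant vector is everywhere tangent to a closed hypersurface. Therefore
$$J_\varphi=\Pi\big(\Pi I_\varphi\Pi+(1-\Pi)I_{\varphi_0}(1-\Pi)\big)^{-1}\Pi$$
inverts $\Pi I_\varphi$ on $\mathfrak g$. By Proposition 1 it is a smooth tame family of order $-2s$.

A vector $a\nu+\mathrm d\varphi\,X$ is tangent to $\mathcal E$ exactly if $\operatorname{div}_\mu X+h_\varphi a$ is constant. Here $h_\varphi$ is the sum of the principal curvatures plus $\partial_\nu\log q$. Hence the horizontal vector with normal component $a$ is
$$H_\varphi a=a\nu+\mathrm d\varphi\,T_\varphi a,\qquad T_\varphi a=-B(h_\varphi a)-J_\varphi P_\varphi\big(a\nu-\mathrm d\varphi\,B(h_\varphi a)\big).$$
The principal symbol of $G_\varphi$ is scalar, so $a\mapsto P_\varphi(a\nu)$ has order $2s-1$. Thus $T_\varphi$ has order $-1$.

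Any path $\psi_t$ in $\mathcal P$ becomes horizontal after composition with the flow of
$$-J_{\psi_t}P_{\psi_t}\partial_t\psi_t\in\mathfrak g.\tag{2}$$
This gives existence and uniqueness of horizontal lifts.

Write $D_vG$ for the derivative of $\varphi\mapsto G_\varphi$ in direction $v$. For $Y\in\mathfrak g$ put
$$\Theta_Y(v,w)=G(w,\mathrm dv\,Y)-G(v,\mathrm dw\,Y)+(D_vG)(w,\mathrm d\varphi\,Y)-(D_wG)(v,\mathrm d\varphi\,Y).\tag{3}$$
For a horizontal vector $v$ and a function $b$, the *curvature* $R_\varphi(v)b\in\mathfrak g$ is defined by
$$(I_\varphi R_\varphi(v)b,Y)=\Theta_Y(v,H_\varphi b)\quad\text{for all }Y\in\mathfrak g.$$

**Proposition 2 (Variation of Horizontal Paths).** Let $\varphi(t,\lambda)$ be a family in $\mathcal P$ such that $v=\partial_t\varphi$ is horizontal. Write $\partial_\lambda\varphi=H_\varphi b+\mathrm d\varphi\,\xi$ with $\xi\in\mathfrak g$. Then $\partial_t\xi=R_\varphi(v)b$.

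*Proof.* Fix $Y\in\mathfrak g$. Since $G(v,\mathrm d\varphi\,Y)$ vanishes identically,
$$\partial_t(I_\varphi\xi,Y)=\partial_tG(\partial_\lambda\varphi,\mathrm d\varphi\,Y)-\partial_\lambda G(v,\mathrm d\varphi\,Y)=\Theta_Y(v,H_\varphi b+\mathrm d\varphi\,\xi).$$
For a fixed $\xi_0\in\mathfrak g$, the paths $\varphi(t,\lambda_0)\circ\exp(\lambda\xi_0)$ are also horizontal. For them the identity reads $((\partial_tI_\varphi)\xi_0,Y)=\Theta_Y(v,\mathrm d\varphi\,\xi_0)$. Take $\xi_0=\xi(t_0,\lambda_0)$ and subtract at $(t_0,\lambda_0)$. ∎

**Proposition 3 (Surjectivity of the Curvature).** For every rule except normal motion, $R_\varphi(v)$ has order $0$ as a family in $(\varphi,v)$. Moreover, there are functions $a_1,\dots,a_N$ such that
$$L_0(b_1,\dots,b_N)=\sum_{i=1}^NR_{\varphi_0}(H_{\varphi_0}a_i)\,b_i$$
maps $L^2(M,\mathbb R^N)$ onto the $L^2$-closure of $\mathfrak g$.

*Proof.* *The leading term.* Let $w=H_\varphi b$, and define $\zeta$ by $g_\varphi(\zeta,Y)=\langle\nu,\mathrm dv\,Y\rangle$. The variations of $g_\varphi$ and $\mu_\varphi$ in direction $b\nu$ contain no derivative of $b$. Since $T_\varphi$ has order $-1$, their variations in direction $w$ have order $0$ in $b$.

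Let $s\ge1$. We move all derivatives off $Y$ in (3) and count the order in $b$.

* The first term equals $(I_\varphi(b\zeta),Y)$ up to order $2s-1$, because the principal symbol is scalar.
* The second term has order $1\le2s-1$.
* The third term has order $2s-1$, because $D_vG$ has a scalar symbol of order $2s$ and $\nu\perp\mathrm d\varphi\,Y$.
* The fourth term has order $2s-1$, because in each summand with $j\ge1$ at least one of the $2j$ derivatives falls on $v$.

For the tracking rule with $s=0$, the last two terms vanish, since $\mu_\varphi$ is constant on $\mathcal E$. The first two terms are equal, since $\operatorname{div}_\mu Y=0$. In all cases we obtain
$$R_\varphi(v)b=\kappa\,J_\varphi I_\varphi(b\zeta)+(\text{order }-1),\qquad\kappa\in\{1,2\}.\tag{4}$$

*Finite codimension.* From now on let $\varphi=\varphi_0$. For $v=Ha$, the field $\zeta$ equals $\operatorname{grad}a$ plus an operator of order $-1$ applied to $a$. The second summand is bounded by $C\|a\|_\infty$, whereas no directional derivative of $a$ at a point is. So the values $\zeta(x)$ span $T_xM$ as $a$ varies. By compactness, finitely many functions $a_i$ give fields $\zeta_i$ that span everywhere.

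Write $X=\sum_ib_i(X)\zeta_i$ with smooth one-forms $b_i$. The operator $JI$ is the identity on $\mathfrak g$, so (4) gives
$$L_0(b_1(X),\dots,b_N(X))=\kappa X+KX\qquad(X\in\mathfrak g)$$
with $K$ of order $-1$. Hence the range of $L_0$ is closed and has finite codimension. Its orthogonal complement in the closure of $\mathfrak g$ consists of solutions of $\kappa y+\Pi K^*y=0$, which are smooth.

*No cokernel.* Let $y\ne0$ lie in this complement, and put $Y=Jy\neq0$. For all $a$ and $b$,
$$(R(Ha)b,y)=\Theta_Y(Ha,Hb).$$
With $Y$ fixed, this bilinear form in $(a,b)$ is given by a pseudodifferential operator. The last two terms of (3) have order at most $2s$. The first two have order $2s+1$, and each contributes the principal symbol $\mathrm i|\eta|^{2s}\eta(Y)$ at a covector $\eta$. So the form is not zero.

Adding a suitable $a$ to the list therefore lowers the codimension. After finitely many additions, $L_0$ is onto. ∎

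**The Holonomy Group.** We can now determine which changes of a mesh are caused by loops of shapes.

**Theorem 1 (Holonomy Theorem for Pre-Shape Spaces).** Consider any rule of Definition 1. Let $\varphi_0\in\mathcal P$, and let $\mathcal U$ be any neighborhood of $\pi(\varphi_0)$ in $B_e$. Then every element of the identity component $\mathcal G_0$ is the holonomy of a smooth loop in $\mathcal U$.

Conversely, the holonomy of a contractible loop lies in $\mathcal G_0$, so no larger group is possible for small $\mathcal U$.

*Proof.* *Step 1: the holonomy map.* Let $\nu_0$ be the normal of $\varphi_0$. We describe loops of shapes by the graphs $\varphi_0+u(t)\nu_0$. Here $u$ is a small element of the tame space
$$\{u\in C^\infty(M\times[0,1]):u(0)=u(1)=0\}.$$
For a tracking rule we first reparameterize each graph so that it lies in $\mathcal E$. If its measure $\mu_\varphi$ equals $f\mu$, Moser's argument achieves this with the flow of
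$$\frac{B(1-f)}{1-\tau+\tau f},\qquad0\le\tau\le1.$$
Then we apply (2). The horizontal lift has the form
$$\varphi_t=(\varphi_0+u(t)\nu_0)\circ r_t,$$
where the path of diffeomorphisms $r_t$ is a smooth tame function of $u$. So the holonomy $F(u)=r_1\in\mathcal G$ is smooth tame.

A variation $\delta u$ gives the lift the normal variation
$$b(t)=(\delta u(t)\circ r_t)\,\langle\nu_0\circ r_t,\nu\rangle.$$
The last factor is positive. Hence any $b$ with $b(0)=b(1)=0$ can be prescribed, and $\delta u$ is a smooth tame function of $(u,b)$. By Proposition 2,
$$(\mathrm dr_1)^{-1}DF(u)\,\delta u=\int_0^1R_{\varphi_t}(\partial_t\varphi_t)\,b(t)\,\mathrm dt.\tag{5}$$

We will find an arbitrarily small $u^0$ with $F(u^0)=\mathrm{id}$ such that the right side of (5) has a smooth tame right inverse for $u$ near $u^0$. By the Nash–Moser theorem, the holonomies of loops in $\mathcal U$ then contain a neighborhood of the identity. They form a group, because loops can be concatenated after making them stationary near their ends. So they contain $\mathcal G_0$.

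*Step 2: all rules except normal motion.* Take $a_1,\dots,a_N$ from Proposition 3. Choose $N$ disjoint intervals in $(0,1)$, and smooth functions $\alpha_i,\chi_i$ supported in the $i$-th interval with $\int\alpha_i'\chi_i\,\mathrm dt=1$. Put
$$u^0=\varepsilon\sum_i\alpha_i(t)\,a_i.$$
This loop runs back and forth along segments, so $F(u^0)=\mathrm{id}$. Inserting $b(t)=\varepsilon^{-1}\sum_i\chi_i(t)b_i$ into (5) gives
$$L(u)(b_1,\dots,b_N)=\sum_i\int_0^1\chi_i(t)\,R_{\varphi_t}(\varepsilon^{-1}\partial_t\varphi_t)\,b_i\,\mathrm dt.$$
This is a smooth tame family of order $0$ with values in $\mathfrak g$.

For $u=u^0$ and $\varepsilon\to0$ we have, in $C^\infty$ and uniformly in $t$,
$$\varphi_t\to\varphi_0,\qquad\varepsilon^{-1}\partial_t\varphi_t\to\sum_i\alpha_i'(t)H_{\varphi_0}a_i.$$
Thus $L(u^0)\to L_0$ in the operator norm of $L^2$. By Proposition 3, $L_0L_0^*+1-\Pi$ is invertible on $L^2$. Hence
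$$A(u)=L(u)L_0^*+1-\Pi$$
is invertible for small fixed $\varepsilon$ and $u$ near $u^0$. By Proposition 1, its inverse is smooth tame.

If $A(u)X=Y\in\mathfrak g$, applying $1-\Pi$ gives $(1-\Pi)X=0$, and so $L(u)L_0^*X=Y$. Therefore $L_0^*A(u)^{-1}$ is the required right inverse.

*Step 3: normal motion.* Now $\partial_t\varphi=a\nu$, and (3) gives
$$R_\varphi(a\nu)b=b\operatorname{grad}a-a\operatorname{grad}b,$$
with gradients taken in $g_\varphi$. Let $\operatorname{div}$ be the divergence of the fixed metric $g_{\varphi_0}$, and put
$$S=a\,g_\varphi^{-1},\qquad W=(S,\ \operatorname{grad}a+\operatorname{div}S)\in\operatorname{Sym}^2TM\oplus TM.$$
The right side of (5) becomes
$$\int_0^1b\,(\operatorname{grad}a+\operatorname{div}S)\,\mathrm dt-\operatorname{div}\int_0^1b\,S\,\mathrm dt.$$
It equals $Y$ as soon as $\int_0^1bW\,\mathrm dt=(0,Y)$.

Suppose that for $u=u^0$ and every $x$ the vectors $W(x,t)$, $0<t<1$, span the fiber. Then the Gram operator $\mathcal W=\int_0^1t(1-t)\,W\otimes W\,\mathrm dt$ is pointwise invertible for $u$ near $u^0$. A smooth tame right inverse is given by
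$$b=t(1-t)\,\langle W,\mathcal W^{-1}(0,Y)\rangle.$$

It remains to construct $u^0$. Fix $x\in M$. We use two kinds of arbitrarily small excursions. Each returns the way it came, so its lift ends at $\varphi_0$.

First, move along $u=\tau c$ with $c(x)=0$, passing through $\tau=0$ with nonzero speed. At that moment $W(x,t)$ is a nonzero multiple of $(0,\operatorname{grad}c(x))$. These vectors span $0\oplus T_xM$.

Second, take a small $c$ with $c(x)=0$ and $\mathrm dc(x)=0$, and move linearly from $u=0$ to $u=c$. The field (2) is $-\partial_tu\operatorname{grad}u$, which vanishes to third order at $x$. So the metric $g$ of the lift at $x$ is unchanged. Its second fundamental form $\mathrm{II}=\langle\mathrm d\nu,\mathrm d\varphi\rangle$ at $x$ becomes $\mathrm{II}_0-\operatorname{Hess}c$.

Continue along $u=c+\tau$. For small $\tau$ the first component of $W(x,t)$ is a nonzero multiple of $g_\varphi^{-1}(x)$, and
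$$\partial_\tau g_\varphi^{-1}(x)\big|_{\tau=0}=-2g^{-1}(\mathrm{II}_0-\operatorname{Hess}c)\,g^{-1}.$$
The Hessian ranges over an open set, so these first components span $\operatorname{Sym}^2T_xM$.

Thus finitely many excursions span the fiber at $x$, and hence at all nearby points. We cover $M$ by finitely many such neighborhoods and concatenate the excursions to obtain $u^0$. ∎

**Corollary 1 (Consequences for Surface Meshes).**

(i) Any two isotopic embeddings of $M$ in $\mathbb R^{n+1}$ are joined by a smooth motion whose velocity is everywhere normal.

(ii) Let $n\ge2$. For every tracking rule and every $\varphi_0\in\mathcal E$ there is a periodic motion of the shape, of arbitrarily small amplitude in $C^\infty$, along which $\mathfrak J^\tau\equiv0$ while the maximal condition number of $\mathrm d\varphi_t$ grows exponentially.

*Proof.* For (i), lift the shapes of the isotopy horizontally. The endpoint differs from the desired one by an element of $\operatorname{Diff}_0(M)$, which a loop removes.

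For (ii), choose $\rho\in\mathcal G_0$ with a hyperbolic fixed point, using a chart in which $\mu$ is Lebesgue measure. Repeat a loop with holonomy $\rho$. After $k$ periods the mesh is $\varphi_0\circ\rho^k$. ∎

Descent steps for $\mathfrak J^\tau$ cannot repair the meshes in (ii), since each of them is a global minimizer.

## 3 Application to Volume Meshes in Three Dimensions

**Mesh Update Methods.** We now drop all assumptions on the form of the rule. Let the hold-all domain $\mathbb D$ be the closed ball of radius $2$ about the origin of $\mathbb R^3$. Let $\Gamma_0$ be a smooth closed connected surface in its interior. Let $\mathcal B$ be the space of surfaces isotopic to $\Gamma_0$ in that interior, with the $C^\infty$-topology.

**Definition 2 (Continuous and Safe Methods).** A *mesh* for $\Gamma\in\mathcal B$ is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb D$ that fixes $\partial\mathbb D$ pointwise and maps $\Gamma_0$ onto $\Gamma$. Its *distortion* is $\max(\operatorname{Lip}\Phi,\operatorname{Lip}\Phi^{-1})$.

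A *mesh motion* over a smooth path $(\Gamma_t)_{0\le t\le T}$ starting at $\Gamma_0$ is a family of meshes $\Phi_t$ for $\Gamma_t$ with $\Phi_0=\mathrm{id}$, continuous in the uniform topology. A *method* assigns a mesh motion to every such path. It is

* *continuous* if, for each $T$, the mesh $\Phi_t$ depends continuously on $t$ and on the path, where paths carry the $C^\infty$-topology;
* *safe* if, for each compact $\mathcal K\subset\mathcal B$, the distortion is bounded uniformly over all paths in $\mathcal K$.

Nodes may slide along the surface, and a method may use the past and even the future of the path.

**Rigid Rotations.** For $\omega=(\omega_1,\dots,\omega_m)\in(S^2)^m$, let $Q_\omega(t)\in SO(3)$, $0\le t\le m$, perform one full turn about $\omega_i$ during $[i-1,i]$. Each turn uses the same smooth monotone angle function, stationary near its ends.

It will be enough to observe a single line of the mesh. Fix $p_0$ with $|p_0|>1$. A *$\delta$-line* for a surface $\Gamma$ in the open unit ball is a path $[0,1]\to\mathbb R^3$ that starts at $p_0$, stays in the open $\delta$-neighborhood of the outer side of $\Gamma$, and ends within distance $\delta$ of $\Gamma$.

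**Theorem 2 (Lower Bound for Continuous Methods).** Let $\Gamma$ be a smooth closed connected surface of genus at least one in the open unit ball. There are $\delta,C>0$, depending only on $\Gamma$, with the following property. Suppose that $(S^2)^m$ is covered by $k$ open sets $U$. Suppose that on each $U\times[0,m]$ there is a continuous family of $\delta$-lines for $Q_\omega(t)\Gamma$, all with Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$. Then
$$m\le Ck\Lambda.$$

*Proof.* *Step 1: a map to the sphere.* By Alexander duality, the first homology of the outer side is free of positive rank. Let $E$ be the open $\delta$-neighborhood of this side, for small $\delta$. We can then choose a smooth map $\theta:E\to\mathbb R/\mathbb Z$ that vanishes outside the unit ball, and a smooth simple closed curve in the outer side along which $\theta$ increases by one. We choose the curve to cross the unit sphere transversally in exactly two points.

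Let $N$ be a thin tube around the curve that meets the unit sphere in two of its disc fibers. For small $\delta$ it has distance more than $\delta$ from $\Gamma$. Let $D_+$ be the fiber at which the curve enters the ball. Trivializing $N$ and collapsing the boundaries of its fibers gives a Lipschitz map $f:\mathbb R^3\to S^2$. It has degree one on each fiber and equals a constant $e_0$ outside $N$.

Consider the infinite cyclic cover
$$\tilde E=\{(z,\tau)\in E\times\mathbb R:\theta(z)=\tau\bmod1\}.$$
The preimage of $N$ is one infinite tube. Let $N_+$ be its forward half, starting at $D_+\times\{0\}$. It meets $\{|z|>1\}$ only at levels $\tau\ge1$. Define
$$\tilde f(z,\tau)=\begin{cases}f(z)&\text{on }N_+,\\ f(z/|z|)&\text{if }\tau=0,\ |z|\ge1,\ z/|z|\in D_+,\\ e_0&\text{elsewhere.}\end{cases}$$
This map is locally Lipschitz with a uniform constant $C_0$. It equals $e_0$ above the $\delta$-neighborhood of $\Gamma$. On $\{|z|\ge1\}\times\{0\}$ it has the form $f_0(z/|z|)$, where $f_0:S^2\to S^2$ has degree $\pm1$.

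*Step 2: a family of loops.* Put $e=p_0/|p_0|$, and let $\Omega S^2$ be the space of loops based at $f_0(e)$. Define
$$j:(S^2)^m\to\Omega S^2,\qquad j(\omega)(t)=f_0(Q_\omega(t)^{-1}e).$$
In unit quaternions, the inverse of a single turn lifts to $(\omega_i,t)\mapsto\exp(-\pi t\omega_i)$, up to reparameterization. This identifies the suspension of $S^2$ with $S^3$. Applying the rotation to $e$ is the Hopf map. Therefore the restriction of $j$ to each factor represents a generator of $\pi_2(\Omega S^2)=\pi_3(S^2)$.

Since $\Omega S^2\simeq S^1\times\Omega S^3$, some class $x\in H^2(\Omega S^2;\mathbb Q)$ is nonzero on this generator. If $x_i$ is the fundamental cohomology class of the $i$-th factor, then $j^*x=\sum_i\lambda_ix_i$ with all $\lambda_i\ne0$. Hence
$$(j^*x)^m=m!\,\lambda_1\cdots\lambda_m\;x_1\cdots x_m\ne0.\tag{6}$$

*Step 3: shortening the loops.* Let $(\omega,t)\in U\times[0,m]$. Rotate the given line by $Q_\omega(t)^{-1}$, lift it to $\tilde E$ starting at level $0$, and apply $\tilde f$. We obtain a continuous family of $C_0\Lambda$-Lipschitz paths $\sigma_{\omega,t}$ from $j(\omega)(t)$ to $e_0$.

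These paths form a homotopy, continuous in $\omega\in U$, between $j(\omega)$ and the loop $\sigma_{\omega,0}*\sigma_{\omega,m}^{-1}$. Let $\ell=\lceil2C_0\Lambda\rceil$. Divide the parameter interval of this loop into $\ell$ equal parts. Each piece has length at most one, so geodesic interpolation deforms it to the shortest arc between its endpoints.

Thus $j|_U$ factors, up to homotopy, through an open subset of $(S^2)^{\ell-1}$. For dimension reasons, $(j^*x)^\ell$ vanishes on $U$. A product of classes that vanish on the members of an open cover is zero, so $(j^*x)^{k\ell}=0$. By (6), $m<k\ell$. ∎

**Remark 1 (Sharpness).** Let $\Gamma_0=\Gamma$, and fix a Lipschitz path from $p_0\in\partial\mathbb D$ to $\Gamma_0$ within the outer part of $\mathbb D$. Its image under any mesh is a $\delta$-line. So every continuous method reaches a distortion of at least $cm$ for some $\omega$. Conversely, put
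$$\Phi_t(z)=Q_\omega\big(t\min(1,2-|z|)\big)z.$$
This family is continuous in $(\omega,t)$ and has distortion at most $Cm$.

**Remark 2 (Finite Meshes).** Consider a tetrahedral mesh with fixed connectivity and fixed outer boundary. Suppose that $N_e$ edges connect this boundary to the discrete interface through the outer part. As long as the mesh is valid and resolves the surface and its outer side to within $\delta$, these edges form a $\delta$-line with $\Lambda\le CN_e$. Hence every continuous node update loses one of these properties within $O(N_e)$ suitably chosen turns, whatever quality measure it uses.

**Classification of Shapes.** In $S^3=\mathbb R^3\cup\{\infty\}$, the surface $\Gamma_0$ has a closed inner side $X$ and a closed outer side $V$. We call $\Gamma_0$ an *exceptional torus* if $V$ is a solid torus whose core is the unknot or a torus knot. Examples are a torus of revolution and the boundary of a ball with a trefoil-knotted tunnel.

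Let $\mathcal D$ be the group of diffeomorphisms of $S^3$ that are the identity outside $\mathbb D$, and let $\mathcal S\subset\mathcal D$ be the stabilizer of $\Gamma_0$. We use the following published results.

* **(T1)** The group $\mathcal D$ is path connected [6]. The space of smooth $2$-spheres in an open $3$-ball is contractible [12, Appendix].
* **(T2)** The orbit map $\mathcal D\to\mathcal B$ is a locally trivial bundle. So is the restriction of diffeomorphisms to an embedded ball [24].
* **(T3)** A smooth torus in $S^3$ bounds a solid torus on at least one side. The boundary of a nontrivial knot exterior is $\pi_1$-injective. If the group of a nontrivial knot has nontrivial center, then the knot is an $(a,b)$-torus knot. The center is then generated by $\mathfrak m^{ab}\mathfrak l$, for a suitably oriented meridian $\mathfrak m$ and longitude $\mathfrak l$ [5].
* **(T4)** The symmetry group $\pi_0\operatorname{Diff}(S^3,K)$ is finite if $K$ is the unknot or a torus knot [15, Chapter 10].

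**Theorem 3 (Characterization of Shapes that Need Remeshing).**

(i) If $\Gamma_0$ is a sphere, there is a continuous safe method of the form $\Phi_t=\Phi_{\Gamma_t}$, which depends only on the current shape. Given a smooth $q>0$ on $\mathbb D$, it can be chosen to track $q$ exactly: $\Phi_\Gamma$ carries the normalized $q$-weighted measures of $\Gamma_0$ and of its two sides in $\mathbb D$ to those of $\Gamma$.

(ii) If $\Gamma_0$ is an exceptional torus, safe methods exist, but none of them is continuous.

(iii) In all other cases there is no safe method. More precisely, there is a smooth $1$-periodic path of shapes such that the least distortion of $\Phi_k$, among all mesh motions over $[0,k]$, tends to infinity with the integer $k$.

*Proof.* *(i)* By (T1) and (T2), $\mathcal D\to\mathcal B$ is a bundle over a contractible metrizable space. It therefore has a continuous section, which we normalize to be the identity at $\Gamma_0$.

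To achieve exact tracking, pull the three target measures back by this section. Moser's flow on $\Gamma_0$ corrects the surface measure, and we extend its vector field to $\mathbb D$ through a fixed collar. Next we apply Moser's flow on each of the two sides. Here we use a fixed continuous linear right inverse of the divergence with zero boundary values, such as the solution operator of the Stokes system. These last two flows fix $\Gamma_0$ and $\partial\mathbb D$ pointwise.

All corrections are trivial for $\Gamma=\Gamma_0$. On each closed side, the resulting map is smooth and depends continuously on $\Gamma$ in $C^\infty$. Its distortion is therefore bounded on compact subsets of $\mathcal B$.

*(ii)* Shrink $\Gamma_0$ by the factor $1/2$ and then apply the rotations $Q_\omega(t)$. For all $m$ and $\omega$ these paths lie in one compact set. A continuous safe method would give $\delta$-lines with a Lipschitz constant independent of $m$, as in Remark 1. This contradicts Theorem 2.

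For existence, we first show that $\pi_0\mathcal S$ is finite. Let $\mathcal S'$ be the group of orientation preserving diffeomorphisms of the pair $(S^3,V)$. Restriction to the ball $S^3\setminus\operatorname{int}\mathbb D$ is a fibration of $\mathcal S'$ with fiber $\mathcal S$. Its base is homotopy equivalent to the frame bundle $V\times SO(3)$. We obtain the exact sequence
$$\pi_1\mathcal S'\to\mathbb Z\times\mathbb Z/2\to\pi_0\mathcal S\to\pi_0\mathcal S'.$$

Every diffeomorphism of a solid torus is isotopic to one that is linear on the disc fibers. By uniqueness of tubular neighborhoods, $\pi_0\mathcal S'$ is thus a quotient of the orientation preserving symmetry group of the core. It is finite by (T4).

Up to a diffeomorphism, the core is an orbit of a circle action $(z_1,z_2)\mapsto(e^{\mathrm ia\tau}z_1,e^{\mathrm ib\tau}z_2)$ on $S^3\subset\mathbb C^2$, and $V$ is an invariant tube around it. This action is a loop in $\mathcal S'$ whose image projects to a generator of $\mathbb Z$. Hence $\pi_0\mathcal S$ is finite. Choose representatives $h_\alpha$ of its elements, including the identity.

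Let $\mathcal K\subset\mathcal B$ be compact with $\Gamma_0\in\mathcal K$. Cover it by finitely many open sets $U_i$ with sections $s_i$ defined on $\overline U_i$, one of which maps $\Gamma_0$ to the identity. The elements
$$h_\beta^{-1}s_j(\Gamma)^{-1}s_i(\Gamma)h_\alpha,\qquad\Gamma\in\mathcal K\cap\overline U_i\cap\overline U_j,$$
that lie in the identity component of $\mathcal S$ form a compact set $\mathcal C$. The group $\mathcal S$ is locally path connected. So $\mathcal C$ is covered by finitely many path connected sets of bounded distortion, and all its elements can be joined to the identity with one bound on the distortion.

Follow a path in $\mathcal K$ by meshes $s_i(\Gamma_t)h_\alpha$. To pass from $U_i$ to $U_j$, write the current mesh as $s_j(\Gamma_t)h_\beta c$ with $c\in\mathcal C$. Then move $c$ to the identity during a short time interval. The resulting bound depends only on $\mathcal K$.

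Finally, choose for every path a mesh motion whose maximal distortion is within one of the infimum. This defines a safe method.

*(iii)* The genus is positive, so we can choose a loop $\gamma$ in $V$, based at $\infty$, of infinite order in $H_1(V)$. If $X$ is a solid torus, we take a meridian of its core.

Drag the ball $S^3\setminus\operatorname{int}\mathbb D$ once around $\gamma$ by an isotopy supported in the interior of $V$, so that it returns pointwise to its position. The final map $h$ belongs to $\mathcal S$. By (T1) there is a smooth path $\Psi_t$ in $\mathcal D$ from the identity to $h$, stationary near its ends. Extend it by $\Psi_{t+k}=\Psi_t\circ h^k$. Then $\Gamma_t=\Psi_t(\Gamma_0)$ is periodic.

Suppose that for infinitely many $k$ some mesh motion ends at a mesh $\Phi_k$ with distortion below a fixed bound. We extend all meshes by the identity to $S^3$. Call a homotopy *admissible* if all its maps send $V$ into $V$ and $X$ into $X$.

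The path $\Psi_t^{-1}\Phi_t$ shows that $\Phi_k$ is admissibly homotopic to $h^k$, with $\infty$ fixed. By the Arzelà–Ascoli theorem, there are $k<l$ for which $\Phi_k$ and $\Phi_l$ are as uniformly close as we wish. Geodesic interpolation, in a metric that is a product near $\Gamma_0$, is an admissible homotopy between them that fixes $\infty$. So $h^d$, with $d=l-k$, is admissibly homotopic to the identity with $\infty$ fixed.

Precede this homotopy by $d$ copies of the dragging isotopy. We obtain an admissible homotopy from the identity to itself along which $\infty$ traces $\gamma^d$. Let $z\in\pi_1\Gamma_0$ be the trace of a point of $\Gamma_0$. It is freely homotopic to $\gamma^d$ in $V$, so $z\ne1$.

Under this homotopy every loop sweeps out a torus, and hence commutes with the trace of its base point. So $z$ is central in $\pi_1\Gamma_0$, and its images in $\pi_1V$ and $\pi_1X$ are central. In particular $\Gamma_0$ is a torus. We now apply (T3).

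* Suppose that $V$ is a solid torus. If its core is knotted, then $z$ gives a nontrivial central element of the knot group $\pi_1X$, so the core is a torus knot. Thus $\Gamma_0$ is exceptional, which we excluded.
* Otherwise $X$ is a knotted solid torus, and $\mathfrak m^d$ is central in the knot group $\pi_1V$. Then $\mathfrak m^d$ is a power of $\mathfrak m^{ab}\mathfrak l$. This is impossible, since $\mathfrak m$ and $\mathfrak l$ generate a free abelian group of rank two.

Both cases are contradictory, which proves (iii). ∎

## 4 Conclusion and Outlook

For surface meshes moved by a Sobolev rule of integer order, exact volume tracking restricts the holonomy to volume-preserving maps. Within their identity component it imposes no further restriction. For a surface in a three-dimensional ball, a continuous method with a quality guarantee exists precisely for spheres. There it can be chosen independent of the path, with exact tracking. Discontinuous methods add only the exceptional tori.

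Several questions remain open. Theorem 1 does not cover the fractional order metric that elasticity in the hold-all domain induces on the surface, although Section 3 applies to methods built on it. The method for spheres comes from Hatcher's theorem and is not explicit, so a computable version would be valuable. Finally, it would be useful to know which shape functionals have descent paths that wind enough for these obstructions to appear.
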